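\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Pa}{P_{\mathrm a}}
\newcommand{\Pe}{P_{\mathrm e}}
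\newcommand{\Er}{E_{\mathrm r}}
\newcommand{\Et}{E_{\mathrm t}}
\newcommand{\Efix}{E_{\mathrm{fix}}}
\newcommand{\Efull}{E_{\mathrm{full}}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Optimal Error Exponent of Linear Approximate Sufficient Statistics for Random Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of $M$ i.i.d.\ Gaussian signals of length $T$ is observed in white Gaussian noise. A receiver that knows the signal set must identify it from the outputs of $N$ linear filters, and the error probability is averaged over the signals. Let $T/M\to\beta$ and $N/M\to\alpha$, and let $\gamma$ be the signal-to-noise ratio. For $\beta\ge1$ and integer $1/\alpha$, Pan, Li, Tan, and Eldar obtained the achievable exponent $\frac{\beta-1+\alpha}{2}\log(1+\frac{\alpha\gamma}{2})$, and left open the converse and the case $M>T$. We find the optimal exponent over all filter banks designed from the signals. For every $\beta>0$ and $0<\alpha\le\min\{1,\beta\}$ it equals $\min\{\frac{\gamma}{4}\tau_\beta(\alpha),\frac{\beta}{2}\log(1+\frac{\gamma}{2})\}$, where $\tau_\beta(\alpha)$ is the first moment of the top $\alpha$ fraction of the Marchenko--Pastur law. This strictly exceeds the earlier exponent whenever $\beta\ge1$ and $\alpha<1$. It also shows that compression costs nothing in the exponent above a critical ratio $N/M$, which is of order $(\log\gamma)/\gamma$ for large $\gamma$. An optimal bank consists of principal components and $o(M)$ filters matched to atypical signals. We further prove that the earlier exponent is optimal if the sensing matrix must be fixed before the signals are drawn. Finally, we determine the optimal exponent when $M$ grows exponentially and $N$ grows linearly in $T$.
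\end{abstract}

\section{Introduction}
Suppose that a receiver has to decide which of $M$ equally likely signals is present in white Gaussian noise. Correlating the observation with every signal produces a sufficient statistic, at the price of $M$ filters. When $M$ is large, one would prefer to build only $N<M$ filters and to decide from their outputs. Pan, Li, Tan, and Eldar \cite{PLTE} call these outputs \emph{approximate sufficient statistics}.

For i.i.d.\ Gaussian signals of length $T\approx\beta M$ and signal-to-noise ratio $\gamma$, they showed that the average error probability without compression decays in $M$ with exponent
\begin{equation}\label{eq:full}
\Efull(\beta,\gamma)=\frac{\beta}{2}\log\Big(1+\frac{\gamma}{2}\Big).
\end{equation}
Their main result \cite[Thm.~2]{PLTE} is that, for $\beta\geq1$ and integer $1/\alpha$, a bank of $N\approx\alpha M$ filters built from a group Hadamard sensing matrix has exponent
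\begin{equation}\label{eq:fix}
\Efix(\beta,\alpha,\gamma)=\frac{\beta-1+\alpha}{2}\log\Big(1+\frac{\alpha\gamma}{2}\Big).
\end{equation}
This is smaller than \eqref{eq:full} for every $\alpha<1$. Is such a loss unavoidable? What is the best that $N$ filters can do? We answer both questions.

\subsection{Related Works}
The closest work is \cite{PLTE}, whose receiver builds on the reduced-dimension detector of Xie, Eldar, and Goldsmith \cite{XEG}. The upper bounds on the compressed exponent in \cite{PLTE} apply only to the sensing matrices chosen there. That paper poses two problems: to prove a general converse, and to treat $M>T$, in particular exponentially large $M$. We are not aware of a subsequent solution of either problem.

Compressing a filter bank by a singular value decomposition is a familiar idea; see, e.g., Cannon \emph{et al.} \cite{Cannon}. Bianchi, Jakubowicz, and Roueff \cite{BJR} proved that principal components give the best Neyman--Pearson exponent among orthogonal precoders in a binary detection problem. Reboredo \emph{et al.} \cite{Reboredo} studied measurement design for Gaussian mixtures in the low-noise limit. In our problem the number of hypotheses grows, and exponentially rare signal sets can dominate the average error probability. As a result, principal components alone are in general suboptimal (Proposition~\ref{prop:pca}).

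For exponentially large $M$, our answer involves the exponent of the typical random code. This notion was studied by Barg and Forney \cite{BF}, by Merhav \cite{Merhav} for Gaussian channels, and by Truong \emph{et al.} \cite{Truong}, among others. Tamir \emph{et al.} \cite{Tamir} showed for discrete channels that codes with a better than typical exponent are doubly exponentially rare. We use the same phenomenon to obtain a bound that holds for all filter banks simultaneously. Our treatment of atypical signals borrows from Gallager's expurgation argument \cite{Gallager} and from the deletion method of R\"odl and Ruci\'nski (see \cite{JR}). Here, however, no hypothesis may be discarded, so errors between atypical and ordinary signals must also be controlled.

\subsection{Summary of Main Contributions}
Throughout, the signals are i.i.d.\ Gaussian and the error probability is averaged over them.
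\begin{itemize}
\item First, when $M$, $N$ and $T$ grow proportionally, we determine the optimal exponent over all banks of $N$ linear filters (Theorem~\ref{thm:main}). It is strictly larger than \eqref{eq:fix} for $\beta\ge1$ and $\alpha<1$, and it equals \eqref{eq:full} above an explicit threshold on $\alpha$. For $T\ge M$ our receiver has the architecture of \cite{PLTE}. The filters there already depend on the Gram matrix of the signals; we let the sensing matrix depend on it too.
\item Second, we show that this dependence is necessary. For $T\ge M$ and sensing matrices fixed in advance, \eqref{eq:fix} is the optimal exponent for every $\alpha\in(0,1]$ (Theorem~\ref{thm:fixed}).
\item Third, we determine the optimal exponent when $M/T\to\infty$, $T^{-1}\log M$ has a finite limit, and $N$ is proportional to $T$ (Theorem~\ref{thm:exp}).
\end{itemize}

\subsection{Paper Outline}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} states the theorems, and Section~\ref{sec:examples} draws some consequences. The proofs are in Section~\ref{sec:proofs}, followed by concluding remarks in Section~\ref{sec:conclusion}. Two supporting results are proved in the appendices.

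\section{Approximate Sufficient Statistics}\label{sec:model}
Let $\bS=[\bs_1,\dots,\bs_M]\in\bbR^{T\times M}$ have i.i.d.\ $\mathcal N(0,1)$ entries. The hypotheses are equiprobable, and under hypothesis $i$ the observation is
\[
\by=\sqrt{\gamma}\,\bs_i+\bz ,
\]
where $\gamma>0$ is fixed and $\bz\sim\mathcal N(0,\bI_T)$ is independent of $\bS$. This is the model of \cite{PLTE} scaled to unit noise variance, with $\gamma=\mathrm{SNR}$. The Gram matrix $\bG=\bS^\top\bS$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_M$, and we put $\Lambda_n=\lambda_1+\dots+\lambda_n$. Logarithms are natural, and $Q$ is the standard Gaussian tail function.

\subsection{Filter Banks and Sensing Matrices}
A \emph{design} is a measurable map $\bS\mapsto\bH\in\bbR^{T\times N}$. The columns of $\bH$ are the filters, and the approximate sufficient statistic is $\bu=\bH^\top\by$. We assume $N\le\min\{M,T\}$, since $\min\{M,T\}$ filters already give a sufficient statistic. For $T\ge M$, the designs in \cite{PLTE} have the form
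\begin{equation}\label{eq:sensing}
\bH=\bS\bG^{-1}\bA^\top ,
\end{equation}
where $\bA=[\ba_1,\dots,\ba_M]\in\bbR^{N\times M}$ is a deterministic \emph{sensing matrix}.

Unless stated otherwise, the detector knows $\bS$ and applies the maximum likelihood (ML) rule to $\bu$. Let $\Pi$ be the orthogonal projection onto the span of the filters. Observing $\bu$ is equivalent to observing $\Pi\by$, so we denote the error probability given $\bS$ by $\Pe(\Pi,\bS)$. It cannot increase when the range of $\Pi$ is enlarged. With $d_{ij}=\|\Pi(\bs_i-\bs_j)\|$ and $d_{\min}=\min_{i\ne j}d_{ij}$, we have
\begin{equation}\label{eq:basic}
\frac{2}{M}\,Q\Big(\frac{\sqrt\gamma\,d_{\min}}{2}\Big)\le \Pe(\Pi,\bS)\le\frac1M\sum_{i\neq j}e^{-\gamma d_{ij}^2/8}.
\end{equation}
The left side comes from the optimal binary test between a closest pair. The right side is the union bound over ordered pairs.

\subsection{Problem Statement}
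The performance of a design is $\Pa=\bbE[\Pe(\Pi(\bS),\bS)]$.

\begin{definition}[Optimal error exponent]
Fix a sequence of triples $(M,N,T)$ and a class of designs. The class has \emph{optimal exponent $E$ at scale $M$} if some sequence of designs in the class satisfies $-\frac1M\log\Pa\to E$, and every such sequence satisfies $\limsup-\frac1M\log\Pa\le E$. The optimal exponent at scale $T$ is defined with $\frac1T$ in place of $\frac1M$.
\end{definition}

\section{Main Results}\label{sec:results}
\subsection{Optimal Filter Banks}
Let $b_\pm=(1\pm\sqrt\beta)^2$. The Marchenko--Pastur density
\[
f_\beta(x)=\frac{\sqrt{(b_+-x)(x-b_-)}}{2\pi x},\qquad b_-<x<b_+,
\]
has total mass $\min\{1,\beta\}$ and first moment $\beta$. For $0<\alpha\le\min\{1,\beta\}$, define $x_\alpha\in[b_-,b_+)$ and $\tau_\beta(\alpha)$ by
\[
\int_{x_\alpha}^{b_+}f_\beta(x)\,dx=\alpha,\qquad \tau_\beta(\alpha)=\int_{x_\alpha}^{b_+}xf_\beta(x)\,dx .
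\]

To describe our design, we score the rows of a symmetric $M\times M$ matrix $\bX$ by
\[
\psi_i(\bX)=\max_{1\le j\le M}\Big|\Big[\bX-\frac{\tr\bX}{M}\bI\Big]_{ij}\Big| .
\]

\begin{definition}[Augmented principal component design]\label{def:design}
Let $k=\lfloor\sqrt M\rfloor$ and $n=N-2k$. Let $\Pi_0$ be the projection onto the $n$ leading left singular vectors of $\bS$, and let $\bG_0=\bS^\top\Pi_0\bS$. Let $B$ be the union of the $k$ indices with the largest $\psi_i(\bG)$ and the $k$ indices with the largest $\psi_i(\bG_0)$, with ties broken by index. The filters are these $n$ singular vectors and the signals $\bs_i$, $i\in B$. Any remaining filters are zero.
\end{definition}

\begin{theorem}\label{thm:main}
Let $M\to\infty$ with $T/M\to\beta\in(0,\infty)$ and $N/M\to\alpha\in(0,\min\{1,\beta\}]$. The optimal exponent at scale $M$ over all designs is
\begin{equation}\label{eq:main}
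E^*(\beta,\alpha,\gamma)=\min\Big\{\frac{\gamma}{4}\,\tau_\beta(\alpha),\ \frac{\beta}{2}\log\Big(1+\frac\gamma2\Big)\Big\}.
\end{equation}
The design of Definition~\ref{def:design}, which does not depend on $\gamma$, attains it for every $\gamma>0$.
\end{theorem}

When $T\ge M$, this design has the form \eqref{eq:sensing}, up to scaling of the filters. The rows of $\bA$ are the $n$ leading eigenvectors of $\bG$ and the rows of $\bG$ indexed by $B$. Thus $\bA$ is a function of $\bG$.

\subsection{Sensing Matrices Fixed in Advance}
\begin{theorem}\label{thm:fixed}
Let $M\to\infty$ with $T\ge M$, $T/M\to\beta\in[1,\infty)$ and $N/M\to\alpha\in(0,1]$. Consider the designs \eqref{eq:sensing} with $\bA$ deterministic, or random and independent of everything else.
\begin{itemize}
\item[(a)] The optimal exponent at scale $M$ is $\Efix(\beta,\alpha,\gamma)$.
\item[(b)] If the detector knows only $\bA$ and $\bu$, and $\Pa$ denotes the least average error probability of such a detector, the optimal exponent is $\frac{\beta-1}{2}\log(1+\frac{\alpha\gamma}{2})$.
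\end{itemize}
\end{theorem}

The distinction between (a) and (b) matters when comparing with \cite{PLTE}. The ML detector there is defined through a likelihood averaged over $\bG$, whereas the proof of \eqref{eq:fix} whitens $\bu$ using $\bG$. We have adopted the convention of that proof, and part (b) shows that \eqref{eq:fix} requires it. The exponent in (b) is the one found in \cite[Thm.~3]{PLTE} for the modified reduced dimensionality detector.

\subsection{Exponentially Many Hypotheses}
The random coding exponent \cite{Gallager} of the i.i.d.\ Gaussian ensemble is
\[
\Er(r)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho r\},\qquad E_0(\rho)=\frac\rho2\log\Big(1+\frac{\gamma}{1+\rho}\Big).
\]
It vanishes for $r\ge C:=E_0'(0)$, and it equals $E_0(1)-r$ for $r\le\Rcr:=E_0'(1)$. Put
\[
I(\xi)=\tfrac12(\xi-1-\log\xi),\qquad \xi_*=\frac{2}{2+\gamma},\qquad R_*=\tfrac12I(\xi_*).
\]
Direct calculation gives $\Rcr=R_*+\frac14\log(1+\frac\gamma2)>R_*$. For $0\le r\le R_*$, let $\xi_r\in[\xi_*,1]$ solve $I(\xi_r)=2r$. The typical random coding expression for this ensemble is the continuous function
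\[
\Et(r)=\begin{cases}\gamma\xi_r/4+r,&0\le r\le R_*,\\ \Er(r),&r\ge R_*.\end{cases}
\]

\begin{theorem}\label{thm:exp}
Let $T\to\infty$ with $M/T\to\infty$, $T^{-1}\log M\to R\in[0,\infty)$ and $N/T\to\kappa\in(0,1]$. The optimal exponent at scale $T$ over all designs is
\begin{equation}\label{eq:exp}
\min\{\Er(R),\ \kappa\Et(R/\kappa)\}.
\end{equation}
\end{theorem}

Formulas \eqref{eq:main} and \eqref{eq:exp} have the same structure. One term is the exponent of the \emph{average} signal set \emph{without} compression. The other is the exponent of a \emph{typical} signal set \emph{with} compression. With a good design, the losses due to rare signal sets and to compression do not accumulate.

\section{Examples and Discussions}\label{sec:examples}
For $\beta=1$, the substitution $x_\alpha=2+2\cos\varphi$ gives
\[
\alpha=\frac{\varphi-\sin\varphi}{\pi},\qquad \tau_1(\alpha)=\frac{\varphi-\sin\varphi\cos\varphi}{\pi},\qquad 0<\varphi\le\pi .
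\]
Table~\ref{tab} compares the two exponents at $\gamma=6$. In this example, $N\approx0.164M$ filters already attain the uncompressed exponent $\log 2$.

\begin{table}[h]
\centering
\caption{Exponents for $\beta=1$ and $\gamma=6$}\label{tab}
\begin{tabular}{l|cccc}
$\alpha$&$1/15$&$1/5$&$1/3$&$1$\\\hline
$\Efix$ (from \cite{PLTE})&$0.006$&$0.047$&$0.116$&$0.693$\\
$E^*$ (Theorem~\ref{thm:main})&$0.333$&$0.693$&$0.693$&$0.693$
\end{tabular}
\end{table}

\begin{corollary}\label{cor}
The exponents have the following properties.
\begin{itemize}
\item[(a)] If $\beta\ge1$ and $0<\alpha<1$, then $E^*>\Efix$ for every $\gamma>0$.
\item[(b)] There is a unique $\alpha_{\mathrm c}\in(0,\min\{1,\beta\})$ with $\tau_\beta(\alpha_{\mathrm c})=\frac{2\beta}{\gamma}\log(1+\frac\gamma2)$, and $E^*=\Efull$ if and only if $\alpha\ge\alpha_{\mathrm c}$. For fixed $\beta$,
\[
\alpha_{\mathrm c}\sim\frac{2\beta}{(1+\sqrt\beta)^2}\cdot\frac{\log\gamma}{\gamma}\qquad\text{as }\gamma\to\infty .
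\]
\item[(c)] For $0\le R<C$, the exponent \eqref{eq:exp} equals $\Er(R)$ for some $\kappa<1$ if and only if $R<R_*$.
\end{itemize}
\end{corollary}

\begin{proof}
Since $\tau_\beta'(\alpha)=x_\alpha$, the function $\tau_\beta$ is concave, increases strictly from $0$ to $\beta$, and has slope $b_+$ at $0$. This gives (b). For $\beta\ge1$ it also gives $\frac\gamma4\tau_\beta(\alpha)\ge\frac{\gamma\alpha\beta}{4}>\Efix$. As $\Efull>\Efix$ for $\alpha<1$, (a) follows.

The function $\gamma\xi/4+I(\xi)$ has minimum $E_0(1)$, attained only at $\xi_*$. For $R<R_*$ we therefore have $\Et(R)=\gamma\xi_R/4+I(\xi_R)-R>\Er(R)$, so $\kappa\Et(R/\kappa)>\Er(R)$ for $\kappa$ near $1$. For $R_*\le R<C$ and $\kappa<1$, we have $\kappa\Et(R/\kappa)\le\kappa\Er(R)<\Er(R)$. This proves (c).
\end{proof}

The signals indexed by $B$ form a vanishing fraction of the filters in Definition~\ref{def:design}. The next result, proved in Appendix~\ref{app:pca}, shows that they nevertheless affect the exponent.

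\begin{proposition}\label{prop:pca}
In the setting of Theorem~\ref{thm:main}, let $\alpha<\min\{1,\beta\}$, and use the $N$ leading left singular vectors of $\bS$ as filters. Then
\[
\limsup-\frac1M\log\Pa\le\min_{0<b\le\alpha}\Big\{\frac{\gamma\tau_\beta(\alpha)b}{4\alpha}+\frac12D(\alpha\|b)\Big\},
\]
where $D(\cdot\|\cdot)$ is the binary relative entropy.
\end{proposition}

Taking $b$ slightly below $\alpha$ shows that this bound is strictly less than $\gamma\tau_\beta(\alpha)/4$, and hence less than $E^*$ when $\alpha\le\alpha_{\mathrm c}$. Taking $b=1/\gamma$ shows that it is at most $\frac\alpha2\log\gamma+O(1)$ as $\gamma\to\infty$, whereas $E^*=\frac\beta2\log\gamma+O(1)$.

\section{Proof of Main Results}\label{sec:proofs}
The achievability proofs for Theorems~\ref{thm:main} and~\ref{thm:exp} follow one plan. Outside an event of superexponentially small probability, all atypical behavior can be charged to a small set $B$ of signals, and these are added to the filter bank. Pairs outside $B$ then behave typically, and pairs inside $B$ keep their full distance. It remains to show that pairs with exactly one member in $B$ do not dominate.

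\subsection{Preliminaries}
If $\bg\sim\mathcal N(0,\bI_\nu)$, $\bx\in\bbR^\nu$ and $t\ge0$, then
\begin{equation}\label{eq:mgf}
\bbE\, e^{-t\|\bx-\bg\|^2/2}=(1+t)^{-\nu/2}\exp\Big(-\frac{t\|\bx\|^2}{2(1+t)}\Big).
\end{equation}
For each $\epsilon>0$ there is $c_\epsilon>0$ with $c_\epsilon e^{-(1+\epsilon)x^2/2}\le Q(x)\le e^{-x^2/2}$ for all $x\ge0$. Hence a chi-squared variable with $\nu$ degrees of freedom satisfies
\begin{equation}\label{eq:Qchi}
c_\epsilon\big(1+(1+\epsilon)t\big)^{-\nu/2}\le\bbE\,Q\big(\sqrt{t\chi^2_\nu}\big)\le(1+t)^{-\nu/2}.
\end{equation}
Any vectors $\bx_1,\dots,\bx_M$ satisfy $\sum_{i<j}\|\bx_i-\bx_j\|^2\le M\sum_i\|\bx_i\|^2$. This gives the classical Plotkin-type bound
\begin{equation}\label{eq:plotkin}
\min_{i\ne j}\|\bx_i-\bx_j\|^2\le\frac{2}{M-1}\sum_i\|\bx_i\|^2 .
\end{equation}
By Ky Fan's maximum principle, $\Lambda_n$ is the maximum of $\|\Pi\bS\|_{\mathrm F}^2$ over orthogonal projections of rank at most $n$. So every design satisfies
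\begin{equation}\label{eq:dmin}
d_{\min}^2\le\frac{2\Lambda_N}{M-1}.
\end{equation}
We also use the following bound \cite[Thm.~II.13]{DS}:
\begin{equation}\label{eq:norm}
\bbP\big(\sqrt{\lambda_1}>\sqrt M+\sqrt T+t\big)\le e^{-t^2/2},\qquad t\ge0 .
\end{equation}

\begin{lemma}\label{lem:spectrum}
Let $T/M\to\beta$ and $n/M\to\alpha$ with $\alpha,\beta$ as in Theorem~\ref{thm:main}, and write $\tau=\tau_\beta(\alpha)$. Then $\Lambda_n/M^2\to\tau$ in probability. For each $\epsilon>0$ there is $c>0$ such that $\bbP(\Lambda_n<(\tau-\epsilon)M^2)\le e^{-cM^2}$ for large $M$.
\end{lemma}

\begin{proof}
By the Marchenko--Pastur theorem \cite{MP}, the empirical spectral distribution of $\bG/M$ converges weakly in probability to $f_\beta(x)\,dx+(1-\beta)_+\delta_0$. By \eqref{eq:norm}, its support lies in a fixed bounded interval with probability tending to one. Integrating the quantile function over $[1-n/M,1]$ gives the first claim.

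The function $\sqrt{\Lambda_n}=\max_\Pi\|\Pi\bS\|_{\mathrm F}$ is $1$-Lipschitz in $\bS$, and by the first claim its median is $(\sqrt\tau+o(1))M$. By Gaussian concentration, it lies more than $t$ below its median with probability at most $e^{-t^2/2}$. Take $t$ to be a small multiple of $M$.
\end{proof}

\begin{lemma}\label{lem:haar}
Let $M\ge3$, let $\bD$ be a fixed positive semidefinite $M\times M$ matrix with operator norm at most $K$, and let $\bO$ be Haar distributed on $\mathrm{SO}(M)$. For $\epsilon>0$ and every integer $k\ge1$,
\[
\bbP\big(\#\{i:\psi_i(\bO^\top\bD\bO)>\epsilon\}\ge k\big)\le(2M^2)^k\exp\Big(-\frac{(M-2)k\epsilon^2}{96K^2}\Big).
\]
\end{lemma}

\begin{proof}
A function $F$ on $\mathrm{SO}(M)$ that is $L$-Lipschitz in the Frobenius norm satisfies $\bbP(F\ge\bbE F+t)\le e^{-(M-2)t^2/(24L^2)}$ \cite[Thm.~5.17]{Meckes}. Let $\bX=\bO^\top\bD\bO-\frac{\tr\bD}{M}\bI$, so that $\bbE\bX=0$. On the event in question, $\tr(\bC^\top\bX)>k\epsilon$ for some matrix $\bC$ that has exactly $k$ nonzero entries, each equal to $\pm1$. There are at most $(2M^2)^k$ such matrices. For each of them $\|\bC\|_{\mathrm F}=\sqrt k$, so $\tr(\bC^\top\bX)$ is a $2K\sqrt k$-Lipschitz function of $\bO$. A union bound completes the proof.
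\end{proof}

The last lemma is needed only for Theorem~\ref{thm:exp}. Let $W(\by|\bx)$ be the $\mathcal N(\bx,\bI_n)$ density. For a list $\mathcal C=(\bx_1,\dots,\bx_m)$ of words in $\bbR^n$, put
\[
Z(\mathcal C)=\int\Big[\sum_iW(\by|\bx_i)-\max_iW(\by|\bx_i)\Big]d\by .
\]
This is $m$ times the ML error probability of $\mathcal C$. Since a maximum of nonnegative numbers is at most their sum, $Z$ is superadditive: $Z(\mathcal C)\ge\sum_lZ(\mathcal C_l)$ for disjoint sublists $\mathcal C_l$.

\begin{lemma}\label{lem:code}
Let $0<r<C$ with $r\notin\{R_*,\Rcr\}$. Let $\mathcal C$ consist of $m=\lceil e^{nr}\rceil$ independent $\mathcal N(0,\gamma\bI_n)$ words. For every $\epsilon>0$ and all large $n$,
\begin{itemize}
\item[(a)] $\bbP\big(Z(\mathcal C)\ge me^{-n(\Et(r)+\epsilon)}\big)\ge e^{-n\epsilon}$;
\item[(b)] if $r<\Rcr$, then $\bbE Z(\mathcal C)\ge me^{-n(\Er(r)+\epsilon)}$.
\end{itemize}
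\end{lemma}

These are weak versions, for our ensemble, of tightness results known for typical and average random codes \cite{BF,Merhav,Truong,Gallager73}. For completeness we prove them in Appendix~\ref{app:code}.

\subsection{Proof of Theorem~\ref{thm:main}}
Write $\tau=\tau_\beta(\alpha)$.

\begin{proof}[Achievability]
Use the design of Definition~\ref{def:design}. The nonzero singular values of $\bS$ are almost surely distinct, so $\Pi_0$ is well defined. Fix $\epsilon>0$. Let $\mathcal G$ be the event that $\Lambda_n\ge(\tau-\epsilon)M^2$ and that each of $\bG$ and $\bG_0$ has fewer than $k$ rows with score above $\epsilon M$. We claim that
\begin{equation}\label{eq:superexp}
\frac1M\log\bbP(\mathcal G^c)\to-\infty .
\end{equation}
The condition on $\Lambda_n$ is covered by Lemma~\ref{lem:spectrum}. By \eqref{eq:norm}, the event $\lambda_1>M\log M$ also has superexponentially small probability. Now let $\bO$ be Haar distributed on $\mathrm{SO}(M)$ and independent of $\bS$. Replacing $\bS$ by $\bS\bO$ preserves its law, its singular values and $\Pi_0$, and it replaces $\bG,\bG_0$ by $\bO^\top\bG\bO,\bO^\top\bG_0\bO$. Condition on an $\bS$ with $\lambda_1\le M\log M$, and apply Lemma~\ref{lem:haar} to $\bG/M$ and $\bG_0/M$ with $K=\log M$. The resulting bound is $\exp(-\Omega(M^{3/2}/\log^2M))$, which proves \eqref{eq:superexp}.

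On $\mathcal G$, every $j\notin B$ has both scores at most $\epsilon M$. Since $\tr\bG_0=\Lambda_n$, it follows that for $j\notin B$ and \emph{every} $i\ne j$,
\[
[\bG_0]_{jj}\ge(\tau-2\epsilon)M,\qquad|[\bG_0]_{ij}|\le\epsilon M,\qquad|[\bG]_{ij}|\le\epsilon M .
\]
The range of $\Pi$ contains the range of $\Pi_0$ and all $\bs_i$ with $i\in B$. There are three kinds of pairs.
\begin{itemize}
\item If $i,j\notin B$, then $d_{ij}^2\ge[\bG_0]_{ii}+[\bG_0]_{jj}-2[\bG_0]_{ij}\ge2(\tau-4\epsilon)M$.
\item If $i\in B$ and $j\notin B$, then $\Pi\bs_i=\bs_i$, so
\[
d_{ij}^2=\|\bs_i\|^2-2[\bG]_{ij}+\|\Pi\bs_j\|^2\ge\|\bs_i\|^2+(\tau-4\epsilon)M .
\]
\item If $i,j\in B$, then $d_{ij}^2=\|\bs_i-\bs_j\|^2$.
\end{itemize}
Put $a=e^{-\gamma(\tau-4\epsilon)M/8}$. On $\mathcal G$, every pair therefore satisfies
\[
e^{-\gamma d_{ij}^2/8}\le a^2+a\big(e^{-\gamma\|\bs_i\|^2/8}+e^{-\gamma\|\bs_j\|^2/8}\big)+e^{-\gamma\|\bs_i-\bs_j\|^2/8}.
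\]
The right side does not involve $B$, and \eqref{eq:mgf} gives its expectation. By \eqref{eq:basic},
\begin{align*}
\Pa&\le\bbP(\mathcal G^c)+M\Big[a^2+2a\Big(1+\frac\gamma4\Big)^{-T/2}+\Big(1+\frac\gamma2\Big)^{-T/2}\Big]\\
&\le\bbP(\mathcal G^c)+M\Big[a+\Big(1+\frac\gamma2\Big)^{-T/4}\Big]^2,
\end{align*}
where the second step uses $(1+\gamma/4)^2\ge1+\gamma/2$. Hence
\[
\liminf-\frac1M\log\Pa\ge\min\Big\{\frac\gamma4(\tau-4\epsilon),\Efull\Big\}.
\]
The design does not depend on $\epsilon$, so we may let $\epsilon\to0$.
\end{proof}

\begin{proof}[Converse]
Consider any design. By \eqref{eq:dmin} and Lemma~\ref{lem:spectrum}, for large $M$ we have $d_{\min}^2\le2(\tau+\epsilon)M$ with probability at least $1/2$. Then \eqref{eq:basic} gives
\[
\Pa\ge\frac1M\,Q\Big(\sqrt{\gamma(\tau+\epsilon)M/2}\Big).
\]
Also $d_{\min}^2\le\|\bs_1-\bs_2\|^2$, and the latter has the law of $2\chi_T^2$. So \eqref{eq:basic} and \eqref{eq:Qchi} give
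\begin{equation}\label{eq:onepair}
\Pa\ge\frac{2c_\epsilon}{M}\Big(1+\frac{(1+\epsilon)\gamma}{2}\Big)^{-T/2}.
\end{equation}
Letting $M\to\infty$ and then $\epsilon\to0$ in the two bounds yields $\limsup-\frac1M\log\Pa\le E^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
We may assume $\bA\bA^\top=\bI_N$. Indeed, no information is lost if the rows of $\bA$ are replaced by an orthonormal basis of an $N$-dimensional space containing them. Our lower bound on $\Pa$ will be uniform in $\bA$, so by conditioning we may also take $\bA$ deterministic.

Under hypothesis $i$ we have $\bu=\sqrt\gamma\,\ba_i+\bm\eta$, where $\bm\eta\sim\mathcal N(0,\bA\bG^{-1}\bA^\top)$ given $\bS$. As in \cite{PLTE}, we use the fact that $(\bA\bG^{-1}\bA^\top)^{-1}$ is Wishart with identity covariance and $T-M+N$ degrees of freedom \cite[Prop.~8.9]{Eaton}. In case (a), it follows that
\[
d_{ij}^2=(\ba_i-\ba_j)^\top(\bA\bG^{-1}\bA^\top)^{-1}(\ba_i-\ba_j)\sim\|\ba_i-\ba_j\|^2\chi^2_{T-M+N}.
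\]
For case (b), apply the same fact to the single row $\bx^\top\bA$, where $\|\bx\|=1$. It shows that $\bx^\top\bm\eta$ is distributed as a standard Gaussian divided by an independent $\sqrt{\chi^2_{T-M+1}}$. By the Cram\'er--Wold theorem, $\bm\eta$ has the law of $\bg/\sqrt{\chi^2_{T-M+1}}$ with an independent $\bg\sim\mathcal N(0,\bI_N)$. Its density is a decreasing function of $\|\bm\eta\|$, so the nearest neighbor rule is optimal, both for all $M$ hypotheses and for any two.

In both cases, the optimal binary test between $i$ and $j$ has average error probability
\[
p_{ij}=\bbE\,Q\Big(\sqrt{\gamma\|\ba_i-\ba_j\|^2\chi^2_\nu/4}\Big),
\]
with $\nu=T-M+N$ in (a) and $\nu=T-M+1$ in (b). As in \eqref{eq:basic}, $\frac2M\max p_{ij}\le\Pa\le M\max p_{ij}$. By \eqref{eq:Qchi}, it remains to show that the largest possible value of $\min_{i\ne j}\|\ba_i-\ba_j\|^2$ tends to $2\alpha$.

\begin{proof}[Achievability]
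We use a random subspace, as in the Johnson--Lindenstrauss lemma. Let $\bA$ consist of the first $N$ rows of a Haar matrix $\bO$. Apply Lemma~\ref{lem:haar} with $\bD$ the projection onto the first $N$ coordinates, $K=k=1$ and $\epsilon=M^{-1/3}$. With probability tending to one, $\|\ba_i-\ba_j\|^2\ge2N/M-4M^{-1/3}$ for all $i\ne j$. Fix such a realization.
\end{proof}

\begin{proof}[Converse]
Since $\sum_i\|\ba_i\|^2=N$, \eqref{eq:plotkin} gives $\min_{i\ne j}\|\ba_i-\ba_j\|^2\le2N/(M-1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}
We first note that
\begin{equation}\label{eq:highrate}
\kappa\Et(R/\kappa)=\kappa\Er(R/\kappa)\le\Er(R)\qquad\text{if }R/\kappa\ge R_* .
\end{equation}

\begin{proof}[Achievability]
If $R/\kappa\ge R_*$, keep the first $N$ coordinates of $\by$. The projected signals form an i.i.d.\ Gaussian code, so Gallager's bound \cite{Gallager} gives $\Pa\le M^\rho e^{-NE_0(\rho)}$ for all $\rho\in[0,1]$. By \eqref{eq:highrate}, this attains \eqref{eq:exp}.

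Now let $R/\kappa<R_*$. Fix $\theta\in(0,1]$ and put
\[
q=\gamma/4,\qquad k=\lfloor\sqrt T\rfloor,\qquad n=N-2k,\qquad \Delta=\exp(T^{3/4}).
\]
In this proof, $\Pi_0$ projects onto the first $n$ coordinates, and $\Pi_i$ projects onto the span of these coordinates and $\bs_i$. Almost surely $\Pi_i$ has rank $n+1$. For $i\ne j$, define
\[
w_{ij}=e^{-q\|\Pi_0(\bs_i-\bs_j)\|^2/2},\qquad v_{ij}=e^{-q\|\bs_i-\Pi_i\bs_j\|^2/2}.
\]
By \eqref{eq:mgf},
\[
\zeta:=\bbE w_{ij}^\theta=(1+2\theta q)^{-n/2},\qquad
\zeta_i:=\bbE[v_{ij}^\theta\mid\bs_i]=(1+\theta q)^{-(n+1)/2}\exp\Big(-\frac{\theta q\|\bs_i\|^2}{2(1+\theta q)}\Big).
\]
Start with $B=\emptyset$ and repeatedly make one of the following moves, chosen by a fixed rule.
\begin{itemize}
\item If distinct $i,j\notin B$ satisfy $w_{ij}^\theta>M^2\Delta\zeta$, add both to $B$.
\item If $i\in B$ and $j\notin B$ satisfy $v_{ij}^\theta>M\Delta\zeta_i$, add $j$ to $B$.
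\end{itemize}
Stop when no move is possible or after $k$ moves. The filters are the first $n$ coordinate vectors and the at most $2k$ signals $\bs_i$, $i\in B$.

We bound the probability that $k$ moves are made by a union bound over sequences of moves. Fix one such sequence, including its indices. The signals added by a move are independent of those added earlier. Given the earlier signals, Markov's inequality shows that the condition for a move holds with probability at most $1/(M^2\Delta)$ for the first kind, and at most $1/(M\Delta)$ for the second. At each step there are at most $M^2$ choices of the first kind and $2kM$ of the second. The probability of $k$ moves is thus at most $((2k+1)/\Delta)^k$, which is superexponentially small in $T$.

Suppose that fewer than $k$ moves are made, so that no further move is possible. Writing $w=w^\theta(w^\theta)^{1/\theta-1}$, and likewise for $v$, we obtain
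\[
e^{-\gamma d_{ij}^2/8}\le
\begin{cases}
w_{ij}^\theta\,(M^2\Delta\zeta)^{1/\theta-1},&i,j\notin B,\\
v_{ij}^\theta\,(M\Delta\zeta_i)^{1/\theta-1},&i\in B,\ j\notin B,\\
e^{-q\|\bs_i-\bs_j\|^2/2},&i,j\in B.
\end{cases}
\]
Bound each term of \eqref{eq:basic} by the sum of these expressions, with the middle one taken for both orders of $i$ and $j$. Taking expectations gives
\[
\Pa\le\Big(\frac{2k+1}{\Delta}\Big)^k+\Delta^{1/\theta-1}\Big[M^{2/\theta-1}\zeta^{1/\theta}+2M^{1/\theta}\,\bbE\zeta_1^{1/\theta}\Big]+M(1+2q)^{-T/2}.
\]
We evaluate $\bbE\zeta_1^{1/\theta}$ by \eqref{eq:mgf} and use $\Delta=e^{o(T)}$. This yields $\liminf-\frac1T\log\Pa\ge\min\{F_0,F_1,F_2\}$, where
\begin{align*}
F_0&=\frac{\kappa}{2\theta}\log(1+2\theta q)-\Big(\frac2\theta-1\Big)R,\\
F_1&=\frac{\kappa}{2\theta}\log(1+\theta q)+\frac12\log\frac{1+\theta q+q}{1+\theta q}-\frac R\theta,\\
F_2&=\frac12\log(1+2q)-R .
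\end{align*}

We claim that $F_1\ge\min\{F_0,F_2\}$. If $\theta\ge\kappa$, then
\[
F_1-F_0=\frac12\log\frac{1+\theta q+q}{1+\theta q}-\frac{\kappa}{2\theta}\log\frac{1+2\theta q}{1+\theta q}+\Big(\frac1\theta-1\Big)R\ge0 .
\]
If $\theta\le\kappa$, then
\begin{align*}
4F_1-2F_0-2F_2&=\frac\kappa\theta\log\frac{(1+\theta q)^2}{1+2\theta q}+\log\frac{(1+\theta q+q)^2}{(1+\theta q)^2(1+2q)}\\
&\ge\log\frac{(1+\theta q+q)^2}{(1+2\theta q)(1+2q)}\ge0,
\end{align*}
where the last step is the inequality of arithmetic and geometric means. This proves the claim.

Since $R<\Rcr$, we have $F_2=\Er(R)$. If $r=R/\kappa>0$, choose $\theta\in(0,1)$ so that $1+2\theta q=1/\xi_r$. As $2r=I(\xi_r)$,
\[
\frac{F_0}{\kappa}=\frac{-\frac12\log\xi_r-I(\xi_r)}{\theta}+r=\frac{1-\xi_r}{2\theta}+r=q\xi_r+r=\Et(r).
\]
If $R=0$, then $F_0\to\kappa q=\kappa\Et(0)$ as $\theta\to0$, and we let $\theta$ decrease to zero sufficiently slowly with $T$.
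\end{proof}

\begin{proof}[Converse]
First let $R=0$. Then \eqref{eq:onepair} bounds the exponent by $\Er(0)$. Since $M/T\to\infty$, \eqref{eq:norm} gives $\lambda_1\le(\sqrt M+2\sqrt T)^2=(1+o(1))M$ with probability tending to one. On this event \eqref{eq:dmin} gives $d_{\min}^2\le(2+o(1))N$. So \eqref{eq:basic} bounds the exponent by $\kappa\gamma/4=\kappa\Et(0)$.

Now let $R>0$. Fix $0<r<\min\{R/\kappa,C\}$ with $r\notin\{R_*,\Rcr\}$. Form $J=\lfloor M/m\rfloor$ disjoint blocks of $m=\lceil e^{Nr}\rceil$ signals. For some $c>0$ and all large $T$, we have $J\ge e^{cT}$ and $Jm\ge M/2$. Let $0<\epsilon<c/2$.

Consider a \emph{fixed} $\bH\in\bbR^{T\times N}$ with orthonormal columns. The words $\sqrt\gamma\,\bH^\top\bs_i$ are i.i.d.\ $\mathcal N(0,\gamma\bI_N)$. By Lemma~\ref{lem:code}(a), the number of blocks with $Z\ge me^{-N(\Et(r)+\epsilon)}$ is binomial with mean at least $Je^{-N\epsilon}\ge e^{cT/2}$. By the Chernoff bound, it is at least half its mean, except with probability at most $\exp(-e^{cT/2}/8)$. In that case, superadditivity gives
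\begin{equation}\label{eq:fixedH}
\Pe(\bH\bH^\top,\bS)\ge\tfrac14e^{-N(\Et(r)+2\epsilon)} .
\end{equation}

By a volume argument, the set of such matrices $\bH$ contains an $e^{-T^2}$-net in operator norm of size at most $(3e^{T^2})^{TN}=e^{O(T^4)}$. So with probability tending to one, \eqref{eq:fixedH} holds at every point of the net. Also $\max_i\|\bs_i\|\le T$ with probability tending to one, since $M=e^{O(T)}$. The total variation distance between $\mathcal N(\bx,\bI)$ and $\mathcal N(\bx',\bI)$ is at most $\|\bx-\bx'\|$. Hence moving $\bH$ to a nearest net point changes the error probability by at most $\sqrt\gamma\,Te^{-T^2}$. It follows that, with probability tending to one,
\[
\inf_{\operatorname{rank}\Pi\le N}\Pe(\Pi,\bS)\ge\tfrac18e^{-N(\Et(r)+2\epsilon)} .
\]
Let $\epsilon\to0$ and then $r\uparrow\min\{R/\kappa,C\}$. Every design satisfies $\limsup-\frac1T\log\Pa\le\kappa\Et(R/\kappa)$.

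By \eqref{eq:highrate}, the bound $\Er(R)$ is needed only when $R<R_*$. In that case fix $0<r<R$, and form disjoint blocks of $\lceil e^{Tr}\rceil$ uncompressed signals. Superadditivity and Lemma~\ref{lem:code}(b) give
\[
\Pa\ge\bbE\Pe(\bI,\bS)\ge\tfrac12e^{-T(\Er(r)+\epsilon)}
\]
for large $T$. Let $\epsilon\to0$ and $r\uparrow R$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined the best error exponent that $N$ linear filters can achieve for i.i.d.\ Gaussian signals, when $N$ is proportional to the signal length and the number of hypotheses ranges from linear to exponential in that length. In the linear regime with $T\ge M$, the exponent of \cite{PLTE} is optimal for sensing matrices fixed in advance. For $\alpha<1$, a sensing matrix chosen from the Gram matrix does strictly better, and above a threshold it matches the uncompressed receiver.

Our arguments rely on the rotational invariance of the Gaussian ensemble, and we do not know whether the same minimum of two terms describes other ensembles, such as binary signals. We have also not treated the regime $M=o(T)$, or filters chosen sequentially from earlier filter outputs.

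\appendices
\section{Proof of Proposition~\ref{prop:pca}}\label{app:pca}
By rotational invariance, $d_{12}^2$ has the law of $2\sum_{l\le N}\lambda_lg_l^2/\|\bg\|^2$, where $\bg\sim\mathcal N(0,\bI_M)$ is independent of the eigenvalues. Write this as $2XY$ with
\[
X=\frac{\sum_{l\le N}g_l^2}{\|\bg\|^2},\qquad Y=\frac{\sum_{l\le N}\lambda_lg_l^2}{\sum_{l\le N}g_l^2}.
\]
The variable $Y$ depends only on the eigenvalues and the direction of $(g_1,\dots,g_N)$, so it is independent of $X$. Lemma~\ref{lem:spectrum}, the bound \eqref{eq:norm}, and Chebyshev's inequality given the eigenvalues show that $Y/M\to\tau_\beta(\alpha)/\alpha$ in probability. The variable $X$ has the $\mathrm{Beta}(\frac N2,\frac{M-N}{2})$ law, so Stirling's formula gives $\bbP(X\le b)\ge e^{-MD(\alpha\|b)/2-o(M)}$ for $0<b\le\alpha$. Therefore
\[
\bbP\Big(d_{12}^2\le2b\Big(\frac{\tau_\beta(\alpha)}{\alpha}+\epsilon\Big)M\Big)\ge e^{-MD(\alpha\|b)/2-o(M)} .
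\]
Apply the lower bound in \eqref{eq:basic} and let $\epsilon\to0$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
Let $p$ be the $\mathcal N(0,\gamma\bI_n)$ density. Below, $\delta>0$ is sufficiently small in terms of $r$, $\gamma$ and $\epsilon$, and $n$ is large.

\subsection{A Second Moment Estimate}
Let $\xi\in(0,1)$ satisfy $I(\xi)<2r$. Let $\pi_\xi(\bx,\bx')$ be the density under which $(\bx+\bx')/\sqrt2$ and $(\bx-\bx')/\sqrt2$ are independent, with laws $\mathcal N(0,\gamma\bI_n)$ and $\mathcal N(0,\gamma\xi\bI_n)$. Its relative entropy with respect to $p\otimes p$ is $nI(\xi)$. Its two marginals have a common density $\bar\pi_\xi$, whose relative entropy with respect to $p$ is $nI(\frac{1+\xi}{2})\le nI(\xi)/2$, by convexity of $I$. Let $\mathcal T_\xi$ be the set of pairs such that
\[
\frac{\pi_\xi(\bx,\bx')}{p(\bx)p(\bx')}\le m^2,\qquad\frac{\bar\pi_\xi(\bx)}{p(\bx)}\le m,\qquad\frac{\bar\pi_\xi(\bx')}{p(\bx')}\le m,\qquad\|\bx-\bx'\|^2\le2\gamma n(\xi+\delta).
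\]
By the law of large numbers, $\pi_\xi(\mathcal T_\xi)\to1$. Define
\[
L_{ij}=\frac{\pi_\xi(\bx_i,\bx_j)}{p(\bx_i)p(\bx_j)}\,\mathbf 1\{(\bx_i,\bx_j)\in\mathcal T_\xi\},\qquad U_\xi=\sum_{i<j}L_{ij}.
\]
Then $\bbE L_{12}=\pi_\xi(\mathcal T_\xi)\le1$, $L_{12}\le m^2$ and $\bbE[L_{12}\mid\bx_1]\le m$. Hence $\bbE L_{12}^2\le m^2$, $\bbE L_{12}L_{13}\le m$ and $\bbE L_{12}L_{34}\le1$. Summing over pairs gives
\begin{equation}\label{eq:second}
\bbE U_\xi\ge m^2/3,\qquad\bbE U_\xi^2\le3m^4 .
\end{equation}

Suppose that $r<R_*$, and take $\xi=\xi_r+\delta$. By \eqref{eq:second} and the Cauchy--Schwarz inequality, $\bbP(U_\xi>0)\ge1/27$. On this event some pair lies in $\mathcal T_\xi$, so
\[
Z(\mathcal C)\ge2Q\Big(\sqrt{\gamma n(\xi_r+2\delta)/2}\Big)=m\,e^{-n(\Et(r)+\gamma\delta/2+o(1))}.
\]
This proves (a) for $r<R_*$.

\subsection{A Change of Measure}
For $\rho\in[0,1]$, define
\[
h(\by)=\int p(\bx)W(\by|\bx)^{\frac1{1+\rho}}d\bx,\qquad\ell(\bx,\by)=\frac{W(\by|\bx)^{\frac1{1+\rho}}}{h(\by)},\qquad f(\by)=e^{nE_0(\rho)}h(\by)^{1+\rho}.
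\]
Gaussian integration gives $\int h^{1+\rho}=e^{-nE_0(\rho)}$. Thus $f$ is a probability density, and so is $p(\cdot)\ell(\cdot,\by)$ for each $\by$. Under the joint density $f(\by)p(\bx)\ell(\bx,\by)$, the variable $\log\ell$ is a sum of $n$ i.i.d.\ integrable terms. Differentiating the identity for $\int h^{1+\rho}$ in $\rho$ shows that each term has mean $\mu:=E_0'(\rho)$. Call $(\bx,\by)$ \emph{regular} if $|\frac1n\log\ell(\bx,\by)-\mu|\le\delta$. Under the joint density, regular pairs have probability tending to one.

Let $V$ be the $f$-measure of the set of $\by$ for which at least two words satisfy $\ell(\bx_i,\by)\ge e^{n(\mu-\delta)}$. The integrand defining $Z$ is at least the second largest of the values $W(\by|\bx_i)$, and $W=e^{-nE_0(\rho)}f\ell^{1+\rho}$. Therefore
\begin{equation}\label{eq:ZV}
Z(\mathcal C)\ge e^{-nE_0(\rho)+n(1+\rho)(\mu-\delta)}\,V .
\end{equation}

\emph{The case $\Rcr<r<C$.} Choose $\rho$ so that $\mu=r-2\delta$. For all $\by$ in a set of $f$-measure tending to one, the set of $\bx$ with $(\bx,\by)$ regular has mass at least $1/2$ under $p(\cdot)\ell(\cdot,\by)$. Its mass under $p$ is then at least $\frac12e^{-n(r-\delta)}$. So it contains at least two words with probability tending to one, uniformly in such $\by$. Thus $\bbE V\to1$. As $V\le1$, we get $\bbP(V\ge1/2)\to1$. When $V\ge1/2$, \eqref{eq:ZV} gives
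\[
Z(\mathcal C)/m\ge\tfrac14e^{-n(E_0(\rho)-\rho r+6\delta)}\ge\tfrac14e^{-n(\Er(r)+6\delta)} .
\]
This proves (a) in this range.

\emph{The case $r<\Rcr$.} Take $\rho=1$, so that $\mu=\Rcr>r+\delta$. The probability density
\[
\sigma(\bx,\bx',\by)=f(\by)p(\bx)p(\bx')\ell(\bx,\by)\ell(\bx',\by)
\]
has $(\bx,\bx')$-marginal
\[
e^{nE_0(1)}p(\bx)p(\bx')e^{-\|\bx-\bx'\|^2/8}=\pi_{\xi_*}(\bx,\bx').
\]
Let $\mathcal A$ be the set of triples for which $(\bx,\by)$ and $(\bx',\by)$ are both regular. If $r>R_*$, so that $I(\xi_*)<2r$, require in addition that $(\bx,\bx')\in\mathcal T_{\xi_*}$. In either case $\sigma(\mathcal A)\to1$. Let $V'\le V$ be the $f$-measure of the set of $\by$ such that $(\bx_i,\bx_j,\by)\in\mathcal A$ for some $i<j$.

Draw $\by\sim f$ independently of the words. For each $i<j$, the event $(\bx_i,\bx_j,\by)\in\mathcal A$ has probability at least $e^{-2n(\mu+\delta)}\sigma(\mathcal A)$. Given this triple, Markov's inequality shows that some other word has $\ell\ge e^{n(\mu-\delta)}$ with probability at most $me^{-n(\mu-\delta)}$, which tends to zero. The events that the triple lies in $\mathcal A$ and no other such word exists are disjoint for different pairs $\{i,j\}$. Hence
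\[
\bbE V'\ge\tfrac13m^2e^{-2n(\mu+\delta)} .
\]
With \eqref{eq:ZV}, this gives $\bbE Z(\mathcal C)\ge\frac13m^2e^{-n(E_0(1)+4\delta)}$, which proves (b).

Finally, let $R_*<r<\Rcr$. On $\mathcal A$ we have $\ell(\bx,\by)\ell(\bx',\by)\ge e^{2n(\mu-\delta)}$. Integrating against $f$ and summing over pairs gives $V'\le e^{-2n(\mu-\delta)}U_{\xi_*}$. By \eqref{eq:second} and the Paley--Zygmund inequality,
\[
\bbP\big(V'\ge\tfrac12\bbE V'\big)\ge\frac{(\bbE V')^2}{4\,\bbE[V'^2]}\ge\frac{e^{-8n\delta}}{108}.
\]
On this event, \eqref{eq:ZV} gives $Z(\mathcal C)/m\ge\frac16e^{-n(\Er(r)+4\delta)}$. Since $\Et(r)=\Er(r)$ here, the proof of (a) is complete. \hfill$\square$

\end{document}
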